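# A CHARACTERIZATION OF THE RANKINGS OF DISCRETE BEST MONOTONIC APPROXIMATIONS TO REPEATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Best monotonic approximations to all sections of a sequence of data are considered, where each data point may be measured any number of times and the errors are assessed by a strictly convex function $h$. Two inequalities are shown to characterize the values that these approximations can take jointly, as $h$ and the data vary. A fixed $h$ of subexponential growth can reproduce every attainable set of strict inequalities between the values if and only if it does not have a quasisymmetric derivative. Thus $\sqrt{1+\theta^2}$ can do so, but $|\theta|^p$ cannot for any $1<p<\infty$. The attainable patterns of equal components are identified with the persistent graphs.

## 1. INTRODUCTION

Let $h$ be a strictly convex function on $\mathbb R$ that is least at zero. Suppose that a finite nonempty list of measurements $\phi_{j1},\phi_{j2},\dots$ is given at each of the points $x_1<\dots<x_n$, and put

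$$H_j(y)=\sum_i h(\phi_{ji}-y),\qquad j=1,\dots,n.\tag{1.1}$$

More generally, a *system* is any sequence $H_1,\dots,H_n$ of strictly convex functions on $\mathbb R$ that tend to infinity as $|y|\to\infty$. It is an *$h$-system* if it has the form (1.1). For $1\le s\le t\le n$, the best monotonic approximation $\mathbf y^{st}$ on the section $[s,t]$ is the unique vector that minimizes

$$\sum_{j=s}^t H_j(y_j)\quad\text{subject to}\quad y_s\le\dots\le y_t.\tag{1.2}$$

We call its components $y^{st}_j$ *fitted values*, and we write $u_{st}=y^{st}_t$.

Demetriou [6] studies, for single measurements and any $h$, the effect of omitting some of the monotonicity conditions, which divides the calculation into problems of the form (1.2). His Lemma 3 compares the fitted values before and after the omission. His Theorem 2 states that adjacent components that are equal or out of order in the relaxed solution are equal in the full one. By that theorem, his problem includes (1.1): one writes each list of measurements in decreasing order.

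These results are laws about the ranking of fitted values that hold whatever $h$ may be. We ask whether there are any others, and for which $h$ there are no others. To make the second question precise, we say that a system $\tilde H$ *imitates* a system $H$ of the same length if every strict inequality between two fitted values of $H$ also holds between the corresponding fitted values of $\tilde H$. Ties may be broken. We call $h$ *universal* if every system is imitated by an $h$-system. The numbers of measurements are unrestricted throughout, so laws that depend on counting them are not considered.

The first question is answered by showing that the array $(u_{st})$ determines all fitted values, and that the only restrictions on it are

$$u_{r+1,t}\le u_{st}\le\max(u_{sr},\,u_{r+1,t}),\qquad s\le r<t.\tag{1.3}$$

The answer to the second depends on a condition of Beurling and Ahlfors [3]. A continuous strictly increasing function $f$ is *$K$-quasisymmetric* if

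$$\frac1K\le\frac{f(\theta+d)-f(\theta)}{f(\theta)-f(\theta-d)}\le K,\qquad \theta\in\mathbb R,\ d>0,\tag{1.4}$$

and it is *quasisymmetric* if this holds for some $K$. We call $h$ *subexponential* if $h(\theta)e^{-c|\theta|}\to0$ as $|\theta|\to\infty$, for every $c>0$. Our main result is that a subexponential $h$ is universal if and only if it does not have a quasisymmetric derivative.

The closest earlier work is in geometry and algebra. Least squares approximation is a convex hull calculation, so its patterns of equal components are visibility graphs of polygonal terrains. Such graphs are *persistent*, a property recalled in §4, and every persistent graph occurs if straight lines are replaced by pseudolines [1, 7]. Ameer et al. [2] find a persistent graph that does not occur with straight lines. Further, an array that satisfies (1.3) gives a chain in the Tamari lattice [10], and maximal chains are known to be traced by paths of stability conditions, which may have to be nonlinear [4, 11].

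Those constructions do not provide convex objective functions, which require curves whose differences are monotonic. The requirement is a real one, since Felsner, Pilz and Schnider [8] show that some pseudoline arrangements cannot be drawn with such curves. We find that it places no further restriction on fitted values, and we determine when a single subexponential $h$ is enough.

In §2 we prove that (1.3) is necessary and sufficient (Theorem 1). The universal functions are characterized in §3 (Theorem 2). In §4 both results are applied to the equalities between components (Theorem 3).

## 2. THE FITTED VALUES

Given a system, let $g_j$ be the right derivative of $H_j$, let $G_{st}=g_s+\dots+g_t$, and let $\eta_{st}$ minimize $H_s+\dots+H_t$. Then

$$\eta_{st}\le\eta\quad\text{if and only if}\quad G_{st}(\eta)\ge0.\tag{2.1}$$

The first lemma is a form of the classical min-max formula [12, 13]. We include the short proof.

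**Lemma 1.** *For any system and any $s\le j\le t$,*

$$u_{st}=\max_{s\le r\le t}\eta_{rt},\qquad y^{st}_j=\min_{j\le q\le t}u_{sq}.\tag{2.2}$$

*Proof.* Write $\mathbf y=\mathbf y^{st}$ and $U_q=\max_{s\le r\le q}\eta_{rq}$. If $r$ is the least index with $y_r=y_q$, then $y_r,\dots,y_q$ can be lowered together without loss of feasibility. Hence $\eta_{rq}\ge y_q$, so $U_q\ge y_q$.

Suppose that $q=t$ or $y_q<y_{q+1}$. Then, for any $r\in[s,q]$, the components $y_r,\dots,y_q$ can all be raised by the same small amount. Hence $0\le\sum_{i=r}^q g_i(y_i)\le G_{rq}(y_q)$, and (2.1) gives $U_q=y_q$.

The case $q=t$ is the first formula, which shows also that $U_q=u_{sq}$ for all $q$. The second formula follows, the minimum being attained at the last $q$ with $y_q=y_j$. $\square$

By (2.2), one system imitates another as soon as it retains the strict inequalities between the numbers $u_{st}$.

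We call an array $(u_{st})$, $1\le s\le t\le n$, *admissible* if it satisfies (1.3). For such an array and a real $v$, let $\ell(t,v)$ be the least $s\le t$ with $u_{st}\le v$, or $t+1$ if there is none. Then $u_{st}\le v$ exactly when $s\ge\ell(t,v)$, and $\ell(t,v)$ is nonincreasing in $v$. These integers are the bracketing vector of [10], up to notation. The next lemma turns them into values for the derivatives.

**Lemma 2.** *Let $(u_{st})$ be admissible, let $M\ge2$ and $c>0$, and let $v,\eta$ be real. Suppose that the right derivatives of a system $\tilde H$ satisfy*

$$2M^{-\ell(j,v)}\le c\,\tilde g_j(\eta)+M^{-j}<\frac Mn\,M^{-\ell(j,v)},\qquad j=1,\dots,n.\tag{2.3}$$

*Then $\tilde u_{st}\le\eta$ if and only if $u_{st}\le v$.*

*Proof.* Let $p_j>0$ be the middle expression in (2.3). If $u_{st}\le v$ and $s\le r\le t$, then $\ell(t,v)\le r$, so

$$c\,\tilde G_{rt}(\eta)\ge p_t-\sum_{j=r}^tM^{-j}>2M^{-r}-2M^{-r}=0.$$

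Thus $\tilde u_{st}\le\eta$, by (2.1) and (2.2).

If $u_{st}>v$, put $r=\ell(t,v)-1$, so that $s\le r\le t$ and $u_{rt}>v$. For $r\le j<t$ we have $u_{j+1,t}\le v$, and the second inequality of (1.3) then gives $u_{rj}>v$. Hence $\ell(j,v)\ge r+1$ and $p_j<M^{-r}/n$ for all $j\in[r,t]$. It follows that $c\,\tilde G_{rt}(\eta)\le\sum_{j=r}^tp_j-M^{-r}<0$, so $\tilde u_{st}\ge\tilde\eta_{rt}>\eta$. $\square$

The first characterization can now be proved.

**Theorem 1.** *An array $(u_{st})$ consists of the last components of the best monotonic approximations of some system if and only if it is admissible. The system can then be taken to be an $h$-system, with $h(\theta)=|\theta|+\gamma\theta^2$ for some $\gamma>0$.*

*Proof.* For any system, the first inequality of (1.3) follows from (2.2). Let $v$ be the right-hand side of the second. Then $G_{qt}(v)\ge0$ for $r<q\le t$, and $G_{qt}(v)=G_{qr}(v)+G_{r+1,t}(v)\ge0$ for $s\le q\le r$. Hence $u_{st}\le v$.

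Conversely, let $v_1<\dots<v_m$ be the distinct entries of an admissible array, let $v_0=v_1-1$, and let $M=4n$. The numbers

$$c_{jk}=M^{n+1}\bigl(3M^{-\ell(j,v_k)}-M^{-j}\bigr),\qquad k=0,1,\dots,m,$$

are integers that are nondecreasing in $k$. Since $\ell(j,v_m)=1$, we have $c_{j0}+c_{jm}>0$. At the point $x_j$ take $c_{j0}+c_{jm}$ measurements equal to $v_0$, and $c_{jk}-c_{j,k-1}$ measurements equal to $v_k$ for $k=1,\dots,m$.

Let $\eta\in[v_0,v_m]$, and let $k$ be the largest index with $v_k\le\eta$. The right derivative of $\sum_i|\phi_{ji}-\eta|$ is

$$(c_{jm}+c_{jk})-(c_{jm}-c_{jk})=2c_{jk}.$$

Hence, with $c=\frac12M^{-n-1}$, the resulting $h$-system $\tilde H$ satisfies

$$c\,\tilde g_j(\eta)+M^{-j}=3M^{-\ell(j,\eta)}+O(\gamma),$$

uniformly on $[v_0,v_m]$. For small $\gamma$, therefore, (2.3) holds with $v=\eta$ throughout this interval. There the conditions $\tilde u_{st}\le\eta$ and $u_{st}\le\eta$ are equivalent, by Lemma 2. As $u_{st}\in(v_0,v_m]$, we obtain $\tilde u_{st}=u_{st}$. $\square$

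Thus every law about fitted values that is valid for all $h$ and all numbers of measurements is a consequence of (1.3) and the second formula of (2.2).

## 3. THE UNIVERSAL FUNCTIONS

Let $\psi$ be the right derivative of $\theta\mapsto h(-\theta)$. It is strictly increasing and has the sign of $\theta$ for $\theta\ne0$. For an $h$-system,

$$g_j(\eta)=\sum_i\psi(\eta-\phi_{ji}).$$

We write $\mu(a,b]=\psi(b)-\psi(a)$. If $h$ is subexponential, then convexity gives $\psi(\theta)e^{-c|\theta|}\to0$ for every $c>0$.

Two lemmas are needed for Theorem 2. The first shows that a single large violation of (1.4) provides translates of $\psi$ that rise sharply, one after another, and then grow only moderately.

**Lemma 3.** *Given an integer $m\ge1$ and $0<\varepsilon<1$, there is a constant $K$ with the following property. If $h$ is subexponential and*

$$\mu(x,x+T]>K\mu(x-T,x]\tag{3.1}$$

*for some $x$ and some $T>0$, then there are numbers $0=\tau_0<\tau_1<\dots<\tau_m$ and $z_1,\dots,z_m$ such that the functions $P_k(\eta)=\psi(\eta-z_k)-\psi(-z_k)$ satisfy*

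$$P_k(\tau_{k-1})\le\varepsilon P_k(\tau_k),\qquad P_k(\tau_m)\le2P_k(\tau_k),\qquad k=1,\dots,m.\tag{3.2}$$

*Proof.* Put $R=\lceil2/\varepsilon\rceil$, $Q=(4R)^m$ and $K=(1+1/\varepsilon)^Q$. Define $d_k=T(4R)^{-k}$ and $\tau_k=2(d_1+\dots+d_k)$. Then $\tau_m\le T$ and $\tau_m-\tau_k\le d_k/R$. Call a point $a$ *$d$-steep* if

$$\mu(a-T,a]\le\varepsilon\,\mu(a,a+d].$$

Let $a_i=x+id_m$. If none of $a_0,\dots,a_{Q-1}$ were $d_m$-steep, then

$$\mu(x-T,a_{i+1}]\le(1+1/\varepsilon)\,\mu(x-T,a_i],\qquad 0\le i<Q.$$

Since $a_Q=x+T$, this would contradict (3.1). Hence some point $a'$ is $d_m$-steep, and it is then $d_k$-steep for every $k$.

Fix $k$ and write $d=d_k$. If all the points $a',a'+d,a'+2d,\dots$ were $d$-steep, then the increments of $\psi$ between them would grow by a factor of at least $1/\varepsilon$ at each step. This is impossible, as $h$ is subexponential. Therefore some point $a$ is $d$-steep while $a+d$ is not, which gives

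$$\mu(a+d,a+2d]<\varepsilon^{-1}\mu(a-T,a+d]\le\varepsilon^{-1}(1+\varepsilon)\,\mu(a,a+d]\le R\,\mu(a,a+d].$$

Divide $(a+d,a+2d]$ into $R$ equal intervals. One of them, say $(b,b+d/R]$, satisfies $\mu(b,b+d/R]\le\mu(a,a+d]\le\mu(a,b]$.

We take $z_k=\tau_k-b$. From $a+d\le b<a+2d$ and $2d\le\tau_k\le T$ we obtain

$$\begin{aligned}
P_k(\tau_k)&=\mu(b-\tau_k,b]\ge\mu(a,b],\\
P_k(\tau_{k-1})&=\mu(b-\tau_k,b-2d]\le\mu(a-T,a]\le\varepsilon\,\mu(a,b],\\
P_k(\tau_m)-P_k(\tau_k)&\le\mu(b,b+d/R]\le\mu(a,b].
\end{aligned}$$

These relations imply (3.2). $\square$

The second lemma shows that quasisymmetry imposes a relation on the six numbers $\eta_{st}$ of three adjacent data points. We call a system *$K$-regular* if every $H_j$ has a $K$-quasisymmetric derivative. Condition (1.4) is preserved by translation and addition. So every $h$-system is $K$-regular if $h'$ is $K$-quasisymmetric.

**Lemma 4.** *For each $K\ge1$ there are a number $\rho\ge2$ and a positive integer $C$ with the following property. If, for a $K$-regular system of length three, the numbers*

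$$(w_1,\dots,w_6)=(\eta_{33},\eta_{23},\eta_{13},\eta_{22},\eta_{12},\eta_{11})$$

*satisfy $w_1>0$ and $w_{i+1}\ge\rho w_i$ for $i=1,\dots,5$, then*

$$\frac1C<\frac{\log(w_3/w_2)}{\log(w_5/w_4)}<C.\tag{3.3}$$

*Proof.* Let $F$ be $K$-quasisymmetric with $F(0)=0$. For $x>0$, (1.4) gives $1+1/K\le F(2x)/F(x)\le1+K$. By iteration,

$$\lambda^\alpha\le F(\lambda x)/F(x)\le\lambda^\beta,\qquad\lambda\ge2,\tag{3.4}$$

where $\alpha=\frac12\log_2(1+1/K)$ and $\beta=2\log_2(1+K)$. We take $\rho=2^{1/\alpha}$, so that $F(w_{i+1})\ge2F(w_i)$, and we let $C$ be an integer greater than $4\beta/\alpha$.

Put $A_j=-g_j(0)>0$, $F_j=g_j+A_j$ and $F_{23}=F_2+F_3$. The six equations $G_{st}(\eta_{st})=0$ are

$$\begin{gathered}
F_3(w_1)=A_3,\qquad F_{23}(w_2)=A_2+A_3,\qquad F_1(w_3)+F_{23}(w_3)=A_1+A_2+A_3,\\
F_2(w_4)=A_2,\qquad F_1(w_5)+F_2(w_5)=A_1+A_2,\qquad F_1(w_6)=A_1.
\end{gathered}$$

From $A_3\le F_{23}(w_1)\le\frac12F_{23}(w_2)$ we deduce $A_3\le A_2$. Also $0<F_1(w_3)<F_1(w_5)\le\frac12A_1$.

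Let $X=F_{23}(w_3)/F_{23}(w_2)$ and $Y=F_2(w_5)/F_2(w_4)$. Then both

$$X-1=\frac{A_1-F_1(w_3)}{A_2+A_3}\qquad\text{and}\qquad Y-1=\frac{A_1-F_1(w_5)}{A_2}$$

lie between $A_1/(4A_2)$ and $A_1/A_2$. Hence $X\le1+4(Y-1)\le Y^4$, and likewise $Y\le X^4$. Now (3.4) gives

$$(w_3/w_2)^\alpha\le(w_5/w_4)^{4\beta},\qquad(w_5/w_4)^\alpha\le(w_3/w_2)^{4\beta},$$

and (3.3) follows. $\square$

We also use the *reflection* of a system, which is formed by the functions $H_{n+1-j}(-y)$. Reflection reverses the indices and changes the signs of all fitted values and all $\eta_{st}$. It preserves imitation and $K$-regularity, and it takes $h$-systems to $h^*$-systems, where $h^*(\theta)=h(-\theta)$.

**Theorem 2.** (a) *For each $n$ there is a constant $K_n$ such that, if $h$ is subexponential and does not have a $K_n$-quasisymmetric derivative, then every system of length $n$ is imitated by an $h$-system.*

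(b) *For each $K\ge1$ there is a system that is imitated by no $K$-regular system.*

*In particular, a subexponential $h$ is universal if and only if it does not have a quasisymmetric derivative.*

*Proof.* (a) Put $m=n^2$, $M=7mn$ and $\varepsilon=M^{-n}$, and let $K_n$ be the constant of Lemma 3. If $\psi$ jumps at some point $x_0$, then (3.1) holds with $x=x_0-T$ and small $T$. Otherwise $h$ is differentiable and one side of (1.4) fails for $h'$, so (3.1) holds for $h$ or for $h^*$. By reflection we may assume that it holds for $h$. Let $\tau_k$ and $P_k$ be given by Lemma 3.

We first note that every constant is a uniform limit on $[0,\tau_m]$ of positive multiples of translates of $\psi$. Indeed,

$$\liminf_{x\to+\infty}\frac{\psi(x+\tau_m)}{\psi(x)}=1,\qquad\limsup_{x\to-\infty}\frac{\psi(x+\tau_m)}{\psi(x)}=1,$$

since otherwise $|\psi|$ would grow exponentially. By monotonicity, the functions $\psi(\eta+x)/|\psi(x)|$ of $\eta$ therefore tend uniformly to $1$ and to $-1$ along suitable sequences of $x$.

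Given a system of length $n$, choose $v_1<\dots<v_m$ to include all its numbers $u_{st}$, and define

$$p_j(\eta)=3\sum_{i=1}^mM^{-\ell(j,v_i)}\,\frac{P_i(\eta)}{P_i(\tau_i)}.$$

Consider the terms at $\eta=\tau_k$, all of which are positive. By (3.2), those with $i\le k$ are at most $6M^{-\ell(j,v_k)}$. Those with $i>k$ are at most $3\varepsilon/M$, which does not exceed $3M^{-\ell(j,v_k)}$. Hence

$$3M^{-\ell(j,v_k)}\le p_j(\tau_k)\le6m\,M^{-\ell(j,v_k)}.\tag{3.5}$$

The function $p_j-M^{-j}$ is a constant plus a positive combination of translates of $\psi$. It can therefore be approximated on $[0,\tau_m]$, as closely as we please, by a combination of translates with positive rational coefficients. Let $1/c$ be a common denominator of the coefficients for all $j$. The approximations are then $c\,\tilde g_1,\dots,c\,\tilde g_n$ for an $h$-system $\tilde H$.

Since $M/n=7m$, it follows from (3.5) that we can arrange (2.3) for all the pairs $(\eta,v)=(\tau_k,v_k)$. If $u_{st}=v_k<u_{s't'}$, then Lemma 2 gives $\tilde u_{st}\le\tau_k<\tilde u_{s't'}$. Thus $\tilde H$ imitates the given system.

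(b) Take $\rho$ and $C$ from Lemma 4, and put $J=2C+3$, $L=3J+6$, $B=\lceil2\rho\rceil$ and $N=2B^{2L}$. An array with $n=3$ is admissible if it satisfies either of the orderings

$$u_{33}<u_{23}<u_{13}<u_{22}<u_{12}<u_{11},\tag{3.6}$$

$$u_{33}<u_{23}<u_{22}<u_{13}<u_{12}<u_{11}.\tag{3.7}$$

Our system begins with the functions $(y-i)^2$, $i=1,\dots,N$. Then, for each choice of six distinct numbers from $\{\frac32,\frac52,\dots,N-\frac12\}$ and each of the two orderings, we append a triple of functions whose own array consists of those numbers in that ordering. These triples exist by Theorem 1.

Suppose that a $K$-regular system imitates this one. Its first $N$ functions have minimizers $\xi_1<\dots<\xi_N$. Each of its triples satisfies (3.6) or (3.7), so within a triple $u_{st}>u_{s+1,t}$ for $s<t$, and $u_{st}=\eta_{st}$ by (2.2). It therefore has the following property.

> (P) For any six of the gaps $(\xi_i,\xi_{i+1})$ and either ordering, some triple has its numbers $\eta_{st}$ in that ordering, one in each gap.

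Reflection interchanges the two orderings of the $\eta_{st}$. Hence (P) is preserved by reflection, as well as by translation of $y$.

We extract a rapidly growing sequence from the $\xi_i$ by a standard device (cf. [5]). Let $S_0=\{\xi_1,\dots,\xi_N\}$. Given $S_k$, cover its convex hull by $B$ equal closed subintervals, and let $S_{k+1}$ be the part of $S_k$ in a subinterval that contains the most points. Then $S_{2L}$ has at least two points, and the diameters satisfy $0<D_{k+1}\le D_k/B$ for $k<2L$.

Fix $\xi\in S_{2L}$. Each $S_k$ has a point whose distance from $\xi$ is in $[D_k/2,D_k]$. These $2L+1$ distances decrease by factors of at least $\rho$, and at least $L$ of the points lie on one side of $\xi$. After a translation, and a reflection if necessary, the $\xi_i$ thus include numbers

$$0<b_1<\dots<b_L,\qquad b_{i+1}\ge\rho b_i.$$

Call $(b_i,b_{i+1})$ the $i$th *window*. By (P), the numbers $w_1,\dots,w_6$ of some triple lie in any six prescribed windows. Lemma 4 applies to that triple if successive window indices differ by at least two.

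Let $\Delta_i=\log(b_{3i+3}/b_{3i})$ for $i=1,\dots,J$, and let $\Delta_j$ be the least of these numbers. If $j\le C+2$, we prescribe the windows

$$3j-2,\quad3j,\quad3j+2,\quad3j+4,\quad3J+3,\quad3J+5.$$

Then $\log(w_3/w_2)<\Delta_j$, while $\log(w_5/w_4)>\Delta_{j+2}+\dots+\Delta_J\ge C\Delta_j$. If $j\ge C+3$, we prescribe the windows

$$1,\quad3,\quad3j-2,\quad3j,\quad3j+2,\quad3j+4.$$

Then $\log(w_5/w_4)<\Delta_j$, while $\log(w_3/w_2)>\Delta_2+\dots+\Delta_{j-2}\ge C\Delta_j$. Both cases contradict (3.3), which proves (b). The last assertion of the theorem follows from (a) and (b). $\square$

Theorem 2 shows that $\sqrt{1+\theta^2}$ and $\log\cosh\theta$ are universal, because a bounded derivative violates (1.4) when $\theta=d\to\infty$. So is any subexponential $h$ with a corner, such as $|\theta|+\theta^2$.

On the other hand, $|\theta|^p$ is not universal for any $1<p<\infty$. For its derivative it suffices, by homogeneity, to check (1.4) with $d=1$, and the ratio is then positive, continuous and convergent to $1$ as $|\theta|\to\infty$. At $\theta=d$, however, the ratio is $2^{p-1}-1$. Part (a) therefore shows that all systems of a given length can be imitated with $|\theta|^p$, both when $p$ is close enough to $1$ and when $p$ is large enough.

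The growth condition in (a) cannot be omitted. The function $h(\theta)=\cosh\theta$ does not have a quasisymmetric derivative, but it gives

$$e^{2\eta_{st}}=\sum_{j=s}^t\sum_ie^{\phi_{ji}}\Big/\sum_{j=s}^t\sum_ie^{-\phi_{ji}}.$$

The right-hand sides are the numbers $\eta_{st}$ of a system of quadratics, which is $1$-regular. Hence $\cosh\theta$ is not universal, by (2.2) and (b). We do not classify the functions that are not subexponential.

## 4. THE PATTERNS OF EQUAL COMPONENTS

We call a section $[s,t]$ a *pool* if $\mathbf y^{st}$ is constant. The pools are the sets of components that are merged by the procedure of [6], for the various orders in which the conditions can be inserted. By (2.2), $[s,t]$ is a pool if and only if

$$u_{st}\le u_{sq},\qquad s\le q\le t.\tag{4.1}$$

Consider the following conditions on a family $\mathcal B$ of sections of $[1,n]$.

(i) Every section $[j,j]$ belongs to $\mathcal B$.

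(ii) The union of two intersecting members of $\mathcal B$ belongs to $\mathcal B$.

(iii) If $[s,t]\in\mathcal B$ and $s<t$, then $[s,r]$ and $[r+1,t]$ belong to $\mathcal B$ for some $r$.

They say that the graph on $\{0,1,\dots,n\}$ with edges $\{s-1,t\}$, $[s,t]\in\mathcal B$, is persistent. We need the following theorem of Abello, Eğecioğlu and Kumar [1], as proved by Evans and Saeedi [7]. *If $\mathcal B$ satisfies* (i)–(iii), *then there are distinct numbers $\sigma_{st}$ such that $\sigma_{st}$ lies between $\sigma_{sr}$ and $\sigma_{r+1,t}$ whenever $s\le r<t$, and $[s,t]\in\mathcal B$ exactly when $\sigma_{st}<\sigma_{sr}$ for all such $r$.* In their terms, $-\sigma_{st}$ is the rank of the slope of the pair $\{s-1,t\}$.

**Theorem 3.** *A family $\mathcal B$ is the family of pools of some system if and only if it satisfies* (i)–(iii). *In that case it is the family of pools of an $h$-system for every universal $h$.*

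*Proof.* For the pools of a system, (i) is clear. To prove (ii), let $[s,t]$ and $[s',t']$ be pools with $s<s'\le t<t'$. If $s'\le q<t'$, then (1.3) and (4.1) give

$$u_{q+1,t'}\le u_{s't'}\le u_{s'q}\le u_{sq},$$

whence $u_{st'}\le u_{sq}$ by (1.3). In particular $u_{st'}\le u_{st}$, and $u_{st}\le u_{sq}$ for $s\le q<s'$. Thus $[s,t']$ is a pool.

To prove (iii), let $r$ be the largest index that minimizes $u_{sr}$ over $s\le r<t$. Then $[s,r]$ is a pool. For $r<q<t$ we have $u_{sr}<u_{sq}\le\max(u_{sr},u_{r+1,q})$, so

$$u_{r+1,q}\ge u_{sq}\ge u_{st}\ge u_{r+1,t}.$$

Thus $[r+1,t]$ is a pool too.

Conversely, let $\mathcal B$ satisfy (i)–(iii), and define $u_{st}=\max_{s\le q\le t}\sigma_{qt}$. This array is admissible, because $\sigma_{qt}\le\max(\sigma_{qr},\sigma_{r+1,t})$ for $q\le r<t$. By Theorem 1 it belongs to a system.

If $[s,t]\in\mathcal B$, then $\sigma_{r+1,t}<\sigma_{st}<\sigma_{sr}$ for $s\le r<t$. Hence $u_{st}=\sigma_{st}<u_{sr}$ for all these $r$.

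If $[s,t]\notin\mathcal B$, let $r$ minimize $\sigma_{sr}$ over $s\le r\le t$. Then $r<t$ and $[s,r]\in\mathcal B$, so $u_{sr}=\sigma_{sr}<\sigma_{st}\le u_{st}$.

In both cases (4.1) is decided by strict inequalities. Therefore $\mathcal B$ is the family of pools of this system, and of every system that imitates it. $\square$

Theorem 3 shows that (i)–(iii) are all that can be said about pools when $h$ and the numbers of measurements are arbitrary. By the bijection of Froese and Renken [9], the possible families correspond to the triangulations of the three-dimensional cyclic polytope with $n+3$ vertices. There are $1,2,6,25,138,972$ of them for $n=1,\dots,6$, and every one occurs for $h(\theta)=\sqrt{1+\theta^2}$.

For least squares, the pools correspond to those chords of the cumulative sum diagram that have no intermediate vertex below them. After a change of sign and a small strictly convex perturbation, they are the edges of a terrain visibility graph. The example of [2] therefore gives a family with $n=34$ that least squares cannot produce. The obstruction in Theorem 2(b) uses more than the pools, and we leave open whether some other $h$ with a quasisymmetric derivative produces every persistent graph.
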